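# The Worst-Case Cost of Low-Rank Integration for Stiff Matrix Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study dissipative linear matrix differential equations on $[0,1]$ with a bounded number of terms. The operator has norm at most $L$. The solution is regular in time, uniformly in $L$, and stays within distance $\delta$ of the matrices of rank $r$. For $\delta\lesssim\varepsilon^{3/2}$, we determine the worst-case cost of computing it to accuracy $\varepsilon$ in low-rank form. With $\kappa=\delta\sqrt L/\varepsilon$, and up to factors polynomial in $rL/\varepsilon$, the cost is $\exp(\Theta(\kappa))$ for self-adjoint operators and $\exp(\Theta(\kappa^2))$ for general dissipative operators.

The result holds for two measures of cost. The first counts the basis vectors produced, in exact arithmetic, by matrix-vector products and implicit K-steps. The second permits arbitrary computations on each low-rank factor and counts the bits passed between the two. Both apply to implicit basis update and Galerkin integrators, including those based on spectral deferred correction.

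The lower bounds hold already for $r=2$ and sparse coefficients. They are proved on specially constructed problems. The upper bounds are attained by an explicit scheme with soft truncation. In the worst case, therefore, implicit solves can improve only the constant in the exponent and the polynomial factor.

## 1 Introduction

The subject of this paper is the matrix differential equation

$$
X'(t)=F(X(t),t):=\mathcal AX(t)+G(t),\qquad \mathcal AX=\sum_{j=1}^sA_jXB_j^\top,\qquad X(0)=X_0, \tag{1}
$$

where $X(t)\in\mathbb R^{m_1\times m_2}$ and $t\in[0,1]$. The number of terms is small, the data have low rank, and $L=\|\mathcal A\|$ is large. If $\mathcal A$ is dissipative and $X$ is smooth in time, the number of steps needed by the full-rank implicit Euler method is independent of $L$. If $X(t)$ is also close to a low-rank matrix, it is cheap to store. Implicit low-rank integrators aim to obtain both advantages at once.

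Many such integrators descend from dynamical low-rank approximation [13] and the basis update and Galerkin (BUG) method [7]. Appelö and Cheng [1] enlarged the BUG subspaces to remove the tangent projection error, which gave the mBUG method. Li, Jiang and Cheng [15] raised its order by spectral deferred correction (SDC), and observed in experiments that soft truncation can control the rank better than hard truncation. Their error analysis requires the explicit step restriction $hL<1$ and does not bound the ranks. The high-order BUG analysis in [11] also excludes stiff problems.

Stiffness-independent error bounds are known when the stiff part has the Sylvester form $AX+XB^\top$ [17, 18]. Error and rank bounds have been proved together for certain parabolic and Schrödinger equations [2, 3, 4]. For general right-hand sides, the closest result is due to Dolbeault, Sachsenmaier and Zoccolan [8]. Their explicit scheme has ranks within a factor $O(1/h)$ of best approximation ranks, with an error constant that is exponential in $L$. This leaves open whether some implicit low-rank method can solve (1) at a cost governed only by the smoothness and the numerical rank of the solution.

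We show that, in the two cost models of Section 2.3, no such method exists, and we identify the correct dependence on stiffness. Suppose that $X(t)$ stays within $\delta$ of rank $r$, that the target accuracy is $\varepsilon$, and that $\delta\lesssim\varepsilon^{3/2}$. Put $\kappa=\delta\sqrt L/\varepsilon$. Under the assumptions of Section 2.1, Theorem 4.4 states that

$$
e^{c\kappa^\nu}-C\ \le\ \text{worst-case cost}\ \le\ (rL/\varepsilon)^C\,e^{C\kappa^\nu},
$$

with $\nu=1$ for self-adjoint problems and $\nu=2$ for general dissipative problems.

For fixed $r$ and $\varepsilon$, this gives a sharp threshold. The cost is polynomial in $L$ exactly when $\delta=O(L^{-1/2}\log L)$ in the self-adjoint case, and exactly when $\delta=O(L^{-1/2}\sqrt{\log L})$ in the dissipative case. Thus, up to logarithms, the relevant rank of the solution is its rank at accuracy $\varepsilon/\sqrt L$. These are worst-case statements about the class (1). They do not exclude fast methods under further structure, such as uniform ellipticity.

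In the hard problems, a row vector is turned into a column vector through a chain of reshapings. The intermediate matrices have high rank. Stiffness carries the solution through them so quickly that their total amplitude never exceeds $\delta$.

This chain is a version of Feynman's clock construction [9]. Concentrating the amplitude at the ends of a chain is a known device in quantum state transfer [20] and Hamiltonian complexity [6]. Mande and Shao [16] used communication complexity to prove lower bounds for quantum-inspired matrix algorithms, including Hamiltonian simulation. The exponential bounds of Schuch et al. [19] concern states that have no accurate low-rank approximation. Our solutions have an accurate rank-two approximation at every time.

The upper bound combines classical stability polynomials [10] with soft thresholding, whose use for rank control goes back to [5]. Its main estimate shows that the discarded tails accumulate in squares. The proof adapts the argument behind sharp oracle inequalities for the nuclear norm [14].

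Section 2 defines the problem class and the cost models. Section 3 presents and analyzes the explicit method, and Section 4 proves the lower bounds. Section 5 treats three examples, and Section 6 lists open questions.

## 2 Background review

### 2.1 Notations and preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, $\|\cdot\|_2$ for the spectral norm, and $\|\cdot\|_*$ for the nuclear norm. Norms and adjoints of linear maps on matrices refer to the Frobenius inner product. Soft thresholding $\mathcal S_\alpha$ replaces each singular value $\sigma$ by $\max(\sigma-\alpha,0)$.

Fix $s\ge6$ and $\mu\ge\mu_0$, where $\mu_0\ge1$ is an absolute constant defined in Section 4.1. For $L\ge2$, $r\ge2$ and $\delta>0$, let $\mathcal P(L,r,\delta)$ be the set of problems (1), of any size and with at most $s$ terms, that satisfy the following conditions.

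* **(H1)** $\langle\mathcal AY,Y\rangle\le0$ for all $Y$, and $\|\mathcal A\|,\|A_j\|_2,\|B_j\|_2\le L$.
* **(H2)** $X_0$ and $G(t)$ are given by left and right factors with at most $r$ columns and norm at most $\mu$. Moreover $G\in C^1$, and $\|X\|,\|X''\|,\|G'\|\le\mu$ on $[0,1]$.
* **(H3)** For every $t\in[0,1]$, the matrix $X(t)$ is within distance $\delta$ of a matrix of rank at most $r$.

The subclass with $\mathcal A=\mathcal A^*$ is denoted by $\mathcal P_{\rm sym}(L,r,\delta)$. On both classes, the full-rank implicit Euler method with step $h$ has error at most $\mu h/2$. Unless stated otherwise, the constants $c,C>0$ depend only on $s$ and $\mu$.

### 2.2 The SDC-mBUG method

The method of [15] stores its iterates as $USV^\top$, where $U$ and $V$ have orthonormal columns. Its K-step solves

$$
K-h\sum_jA_jK\,(V^\top B_jV)^\top=US+hGV, \tag{2}
$$

and its L-step is the analogous equation for the right factor. Bases $\widehat U,\widehat V$ are then computed for the spans of old bases, these solutions, and factors of values of $F$. The S-step solves a small Galerkin system with coefficients $\widehat U^\top A_j\widehat U$ and $\widehat V^\top B_j\widehat V$. Sums are truncated by QR factorizations of both factors, followed by hard or soft thresholding of the small core. The correction sweeps use the same operations, except for the K- and L-steps.

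We use only two features of this method. New left vectors arise from products with the $A_j$ and from equations like (2). The left and right computations interact only through small matrices.

### 2.3 Two measures of cost

**The column model.** A method maintains a list of vectors in $\mathbb R^{m_1}$ and works in exact arithmetic. The columns of the left factors of $X_0$ and $G(t)$ are free, and so are linear combinations of listed vectors. There are two paid operations.

1. At cost $1$, append $A_ju$ for a listed vector $u$.
2. At cost $R$, append the columns of the solution $K\in\mathbb R^{m_1\times R}$ of a uniquely solvable equation
$$
KM_0+\sum_jA_jKM_j=K_0. \tag{3}
$$
Here $M_0,\dots,M_s\in\mathbb R^{R\times R}$ are arbitrary, and the columns of $K_0$ are listed vectors.

The output is any matrix whose columns lie in the span of the list. Work on the right factor is free, and all coefficients may be chosen with full knowledge of the exact solution. Equation (3) includes (2), implicit Runge–Kutta K-steps, and the shifted solves with the $A_j$ used by ADI and rational Krylov methods.

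**The exchange model.** This is Yao's two-party model [21]. A left processor holds the $A_j$ and the left factors of the data. A right processor holds the $B_j$ and the right factors. Each may perform arbitrary measurable computations exactly and for free, and the two share a source of randomness. The cost is the maximal number of bits they exchange. At the end, the left processor holds $U$ and $S$, and the right processor holds a matrix $V$ with orthonormal columns. The output is $USV^\top$.

This model also admits exactly integrated substeps, arbitrary one-sided preconditioners, and random sketches.

A method has *accuracy* $\varepsilon$ if its output is within $\varepsilon$ of $X(1)$. In the exchange model, this is required with probability at least $2/3$. The *worst-case cost* of a class is the least cost at which accuracy $\varepsilon$ can be reached for every problem in it.

## 3 Numerical method

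### 3.1 A stabilized explicit method with soft truncation

Let $h=1/N$ and $t_n=nh$. For self-adjoint problems, we use the Chebyshev stability polynomial

$$
p(z)=T_q(1+z/q^2),\qquad q=\lceil\sqrt{hL/2}\,\rceil. \tag{4}
$$

For general dissipative problems, we use

$$
p(z)=\sum_{j=0}^q\frac{z^j}{j!},\qquad q=\lceil3hL+\log_2N\rceil+2. \tag{5}
$$

In both cases $p(0)=p'(0)=1$. Hence there are polynomials $\varphi,\psi$ with $p(z)=1+z\varphi(z)$ and $\varphi(z)=1+z\psi(z)$. Given a threshold $\alpha>0$, one time step consists of two stages.

* **Step 1.** Form $Z_{n+1}=X_n+h\varphi(h\mathcal A)F(X_n,t_n)$ in factored form, without truncation.
* **Step 2.** Set $X_{n+1}=\mathcal S_\alpha(Z_{n+1})$.

Frequent truncation increases the accumulated error. Infrequent truncation increases $q$, and with it the ranks in Step 1. The choice of $N$ below balances the two effects.

### 3.2 Theoretical analysis

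**Lemma 3.1.** *Under (H1), the choices (4) and (5) satisfy $\|p(h\mathcal A)\|\le1+h$ and $\|\psi(h\mathcal A)\|\le1$ in their respective cases. All coefficients of $p$ have modulus at most $1$.*

*Proof.* In case (4), the spectrum of $h\mathcal A$ lies in $[-2q^2,0]$. By repeated use of Markov's inequality, $|p^{(j)}|\le1$ on this interval for all $j\ge0$. This bounds $p$ and its coefficients, and Taylor's theorem gives $|\psi|\le1/2$ there.

In case (5), dissipativity gives $\|e^{h\mathcal A}\|\le1$. The operator $\psi(h\mathcal A)$ is a partial sum of the series for $\int_0^1(1-\tau)e^{\tau h\mathcal A}d\tau$, which has norm at most $1/2$. The remainders of both series have norm at most

$$
\sum_{i\ge q-1}\frac{(hL)^i}{i!}\le2^{1-q}e^{2hL}\le\frac h2 .
$$

The bound on the coefficients is immediate. ∎

**Lemma 3.2.** *Let $X$ be within distance $\delta$ of a matrix $Y$ of rank at most $r$. For any matrix $Z$, put $f=\|Z-X\|$. Then*

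$$
\|\mathcal S_\alpha(Z)-X\|\le\sqrt{f^2+\delta^2}+2\alpha\sqrt r,\qquad
\operatorname{rank}\mathcal S_\alpha(Z)\le r+\frac{(f+\delta)^2}{\alpha^2}.
$$

*Proof.* Put $X^+=\mathcal S_\alpha(Z)$, $W=Z-X^+$, $d=\|X^+-X\|$ and $a=\alpha\sqrt r$. The SVD of $Z$ shows that $\|W\|_2\le\alpha$ and $\langle W,X^+\rangle=\alpha\|X^+\|_*$.

Let $Y=U_YS_YV_Y^\top$ be a reduced SVD, and set $\Omega=U_YV_Y^\top$. Since $\|\Omega\|_2\le1$ and $\|\Omega\|\le\sqrt r$,

$$
\|X^+\|_*\ge\langle\Omega,X^+\rangle\ge\|Y\|_*-\sqrt r\,(d+\delta).
$$

Together with $\langle W,Y\rangle\le\alpha\|Y\|_*$, this yields

$$
\langle W,X^+-X\rangle\ge-a(d+\delta)-\delta\|W\|.
$$

Therefore

$$
f^2=d^2+\|W\|^2+2\langle W,X^+-X\rangle\ge d^2-\delta^2-2a(d+\delta).
$$

Equivalently, $(d-a)^2\le f^2+(\delta+a)^2$. The first claim follows from the triangle inequality in $\mathbb R^2$.

For the second claim, the Eckart–Young theorem gives $\sum_{j>r}\sigma_j(Z)^2\le\|Z-Y\|^2\le(f+\delta)^2$, and only singular values above $\alpha$ survive. ∎

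**Theorem 3.3.** *Let $0<\varepsilon\le1/4$, $0<\delta\le\varepsilon^{3/2}/(50\sqrt\mu)$ and $\kappa=\delta\sqrt L/\varepsilon$. Choose*

$$
N_0=\Big\lceil\frac{27\mu}{\varepsilon}\Big\rceil,\qquad
N=\min\Big\{\Big\lfloor\frac{\varepsilon^2}{81\delta^2}\Big\rfloor,\ N_0+\lceil L\rceil\Big\},\qquad
\alpha=\frac{\varepsilon}{18N\sqrt r}.
$$

*Apply the method with (4) on $\mathcal P_{\rm sym}(L,r,\delta)$ and set $\nu=1$, or with (5) on $\mathcal P(L,r,\delta)$ and set $\nu=2$. Then, for $0\le n\le N$,*

$$
\|X_n-X(t_n)\|\le\varepsilon,\qquad \operatorname{rank}X_n\le r(1+1296N^2).
$$

*The cost is at most $r(L/\varepsilon)^Ce^{C\kappa^\nu}$ in the column model. When the exchanged matrices are suitably rounded, the same error and rank bounds hold in the exchange model at cost at most $(rL/\varepsilon)^Ce^{C\kappa^\nu}$.*

*Proof.* To account for rounding, we allow each $Z_{n+1}$ to be perturbed by a matrix of norm at most $\mu h^2/2$.

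*Error and rank.* Let $E_n=X_n-X(t_n)$. Since $F(X_n,t_n)=\mathcal AE_n+X'(t_n)$, the unperturbed update satisfies

$$
Z_{n+1}-X(t_{n+1})=p(h\mathcal A)E_n+\big[X(t_n)+hX'(t_n)-X(t_{n+1})\big]+h^2\psi(h\mathcal A)\mathcal AX'(t_n).
$$

The bracket has norm at most $\mu h^2/2$, and $\|\mathcal AX'\|=\|X''-G'\|\le2\mu$. Including the perturbation, Lemma 3.1 gives

$$
f_{n+1}:=\|Z_{n+1}-X(t_{n+1})\|\le(1+h)\|E_n\|+3\mu h^2 .
$$

By Lemma 3.2, $\|E_{n+1}\|\le(f_{n+1}^2+\delta^2)^{1/2}+2\alpha\sqrt r$. For $x,y\ge0$ we have $\sqrt{(x+y)^2+\delta^2}\le\sqrt{x^2+\delta^2}+y$. Induction from $E_0=0$ therefore gives, for $n\ge1$,

$$
\max\{f_n,\|E_n\|\}\le(1+h)^n\Big(\delta\sqrt n+n\big(3\mu h^2+2\alpha\sqrt r\big)\Big).
$$

Since $N_0\le28\mu/\varepsilon$, the assumption on $\delta$ ensures $N\ge N_0$. Thus each of $\delta\sqrt N$, $3\mu/N$ and $2N\alpha\sqrt r$ is at most $\varepsilon/9$. As $(1+h)^N\le3$, both $f_n$ and $\|E_n\|$ are at most $\varepsilon$. The rank bound follows from Lemma 3.2 and $f_n+\delta\le2\varepsilon$.

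*Column cost.* We have $N\le CL/\varepsilon$ and $hL\le\max\{162\kappa^2,1\}$. Hence

$$
q\le9\kappa+1\ \text{ in (4)},\qquad q\le486\kappa^2+\log_2N+6\ \text{ in (5)}.
$$

Expand $Z_{n+1}=p(h\mathcal A)X_n+h\varphi(h\mathcal A)G(t_n)$ into products of at most $q$ coefficient matrices on each side. This gives $Z_{n+1}=Y_1Y_2^\top$, where each factor has at most $\rho=CrN^2(s+1)^q$ columns. Each column needs at most one new matrix-vector product. The total cost is at most $N\rho$, which is the claimed bound.

*Exchange cost.* Each processor forms its own factor $Y_i$. By (H1), (H2) and Lemma 3.1, $\|Y_i\|\le\Lambda:=(\mu+1)\rho L^q$. The processors compute thin QR factorizations and exchange the triangular factors, rounded to Frobenius accuracy $\mu h^2/(6\Lambda)$. This perturbs $Z_{n+1}$ by at most $\mu h^2/2$. Both then threshold the same small core and update their own bases. The total exchange is $O(N\rho^2\log(\rho\Lambda N))$ bits, which is the claimed bound. ∎

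## 4 Lower bounds

### 4.1 Construction of the hard problems

Fix a smooth function $g\ge0$ on $[0,1]$ that vanishes near $0$ and satisfies $\int_0^1(1-t)g(t)\,dt=6$. Define the absolute constants

$$
g_1=\int_0^1|g'|\,dt,\qquad C_0=36g_1^2,\qquad \mu_0=\max_{j\le2}\ \max_{[0,1]}|g^{(j)}|.
$$

Note that $g_1\ge\max g\ge12$.

Let $D\ge3$ be odd, and partition the rows and the columns into blocks numbered $0,\dots,D$. A *chain* consists of matrices $P_{\ell,a},Q_{\ell,a}$ of spectral norm at most $1$, for $1\le\ell\le D$ and $a\in\{0,1\}$, such that

$$
Y\longmapsto P_{\ell,0}YQ_{\ell,0}^\top+P_{\ell,1}YQ_{\ell,1}^\top \tag{6}
$$

maps block $(\ell-1,\ell-1)$ isometrically into block $(\ell,\ell)$.

Let $P_a$ be the block subdiagonal matrix with $P_{\ell,a}$ in position $(\ell,\ell-1)$, and define $Q_a$ likewise. Put

$$
\mathcal WX=P_0XQ_0^\top+P_1XQ_1^\top,
$$

so that $\|\mathcal W\|\le2$. Let $\Psi_0$ have norm one and be supported in block $(0,0)$. The matrices $\Psi_\ell=\mathcal W^\ell\Psi_0$, $0\le\ell\le D$, are supported in the diagonal blocks and are orthonormal. With $\Psi_{-1}=\Psi_{D+1}=0$, the isometry property gives

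$$
\mathcal W\Psi_\ell=\Psi_{\ell+1},\qquad\mathcal W^*\Psi_\ell=\Psi_{\ell-1}\qquad(0\le\ell\le D). \tag{7}
$$

For $0<\delta\le1$, put $\eta=\delta/(2g_1\sqrt D)$. Set $\gamma_0=\gamma_D=1$ and $\gamma_\ell=\eta$ for $0<\ell<D$. Let $\mathcal D$ divide block row $\ell$ by $\gamma_\ell$, and let $\Pi$ set block row $0$ to zero. Define

$$
\mathcal A_{\rm skew}=\mathcal D(\mathcal W-\mathcal W^*)\mathcal D,\qquad
\mathcal A_{\rm sym}=-D\,\mathcal D(\Pi-\mathcal W)^*(\Pi-\mathcal W)\mathcal D. \tag{8}
$$

The first operator is skew-adjoint and has four terms. The second is self-adjoint, negative semidefinite, and has at most nine terms. Their norms are at most $4/\eta^2$ and $9D/\eta^2$, and the same bounds hold for their coefficient matrices. Hence (H1) holds whenever

$$
L\ge C_0D/\delta^2\quad\text{for }\mathcal A_{\rm skew},\qquad L\ge C_0D^2/\delta^2\quad\text{for }\mathcal A_{\rm sym}. \tag{9}
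$$

**Lemma 4.1.** *For either operator in (8), the solution of (1) with $X_0=0$ and $G(t)=g(t)\Psi_0$ is $X(t)=\sum_{\ell=0}^Dx_\ell(t)\Psi_\ell$. The functions $x_\ell$ depend only on $D$, $\delta$ and the choice in (8). For $t\in[0,1]$ and $j\ge0$,*

$$
\|X^{(j)}(t)\|\le\int_0^1|g^{(j)}|,\qquad
\|X(t)-x_0(t)\Psi_0-x_D(t)\Psi_D\|\le\delta,\qquad x_D(1)\ge1 .
$$

*Proof.* By (7), the span of the $\Psi_\ell$ is invariant, and the equations for the $x_\ell$ do not depend on the chain. The derivative $X^{(j)}$ solves (1) with source $g^{(j)}\Psi_0$ and zero initial value. Since $\|e^{t\mathcal A}\|\le1$, the first estimate follows. In particular, $\|X\|,\|X'\|\le g_1$, and by Cauchy–Schwarz

$$
\sum_{0<\ell<D}\eta|x_\ell'|\le\eta\sqrt D\,g_1=\delta/2. \tag{10}
$$

Put $y_\ell=x_\ell/\gamma_\ell$. For $\mathcal A_{\rm skew}$ the equations are

$$
x_0'=g-y_1,\qquad \eta x_\ell'=y_{\ell-1}-y_{\ell+1}\quad(0<\ell<D),\qquad x_D'=y_{D-1}.
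$$

As $D$ is odd, telescoping and (10) show that $y_\ell$ is within $\delta/2$ of $x_0$ for even $\ell$, and within $\delta/2$ of $x_D$ for odd $\ell$.

For $\mathcal A_{\rm sym}$, introduce the fluxes $\phi_\ell=D(y_{\ell-1}-y_\ell)$, $1\le\ell\le D$. The equations are

$$
x_0'=g-\phi_1,\qquad\eta x_\ell'=\phi_\ell-\phi_{\ell+1}\quad(0<\ell<D),\qquad x_D'=\phi_D .
$$

By (10), every flux is within $\delta/2$ of the mean flux, which equals $x_0-x_D$. Consequently $y_\ell$ is within $\delta/2$ of $(1-\ell/D)x_0+(\ell/D)x_D$.

In both cases $|y_\ell|\le g_1+\delta/2\le2g_1$. Thus $\sum_{0<\ell<D}x_\ell^2\le4g_1^2\eta^2D=\delta^2$, which is the second estimate.

We have also shown that

$$
\frac d{dt}\binom{x_0}{x_D}=\Theta\binom{x_0}{x_D}+\binom g0+\xi(t),\qquad\|\xi(t)\|\le\delta/\sqrt2,
$$

where $\Theta=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$ in the first case and $\Theta=\begin{pmatrix}-1&1\\1&-1\end{pmatrix}$ in the second. The matrix $e^{t\Theta}$ is a contraction. Its $(2,1)$ entry is $\sin t$ or $(1-e^{-2t})/2$, and both are at least $t/3$ on $[0,1]$. Variation of constants gives

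$$
x_D(1)\ge\frac13\int_0^1(1-t)g(t)\,dt-\frac{\delta}{\sqrt2}\ge1 .\qquad∎
$$

**The reshaping problem.** Let $D=2k+1$ with $k\ge1$. Index the rows of block $\ell$ by the binary words of length $\ell$, and its columns by the binary words of length $D-\ell$. Thus $m_1=m_2=m:=2^{D+1}-1$.

Let $P_a$ append the digit $a$, and let $Q_a$ delete a leading digit $a$:

$$
P_ae_w=e_{wa}\quad(|w|<D),\qquad Q_ae_{av}=e_v .
$$

Both matrices vanish on all other basis vectors. The map (6) moves the entry in position $(w,av)$ to position $(wa,v)$, so it is an isometry.

Let $z\in\mathbb R^{2^D}$ be a unit vector, and let the nonzero block of $\Psi_0$ be the row $z^\top$. The nonzero block of $\Psi_\ell$ is then the $2^\ell\times2^{D-\ell}$ matrix $(z(wv))_{w,v}$. In particular, the nonzero block of $\Psi_D$ is the column $z$. Both $\Psi_0$ and $\Psi_D$ have rank one, so Lemma 4.1 gives (H2) and (H3) with $r=2$.

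For this chain, $P_0^\top P_1=0$ and $P_0^\top P_0=P_1^\top P_1$. Hence $\mathcal W^*\mathcal W$ is a single term with diagonal coefficients, and $\mathcal A_{\rm sym}$ has six terms. Under (9), the reshaping problem therefore belongs to $\mathcal P(L,2,\delta)$ or $\mathcal P_{\rm sym}(L,2,\delta)$, respectively. Each coefficient matrix has at most one nonzero entry in each row and column. The vector $z$ enters only through the right factor of $G$.

### 4.2 Theoretical analysis

For $u\in\mathbb R^m$, let $\widehat u$ be the $2^k\times2^{k+1}$ matrix with entries $u(wv)$, where $|w|=k$ and $|v|=k+1$. The next lemma shows that K-steps increase the rank of this matrix only slowly, whatever their coefficients are.

**Lemma 4.2.** *Apply a method of cost $J$ in the column model to the reshaping problem, with either operator. Then $\operatorname{rank}\widehat u\le2J$ for every vector $u$ in the span of its list.*

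*Proof.* View the row indices as the vertices of a binary tree whose root is the empty word $\emptyset$. Each left coefficient matrix $A$ has the form

$$
(Au)(w)=c_0\,u(w)+c_-\,u(w^-)+c_{+,0}\,u(w0)+c_{+,1}\,u(w1), \tag{11}
$$

where $w^-$ is the parent of $w$ and terms outside the tree are omitted. The coefficients $c_0$ and $c_{+,a}$ depend only on $|w|$. The coefficient $c_-$ depends only on $|w|$ and the last digit of $w$.

For $\lambda\in\mathbb R^{2^k}$, combine the restrictions of $u$ to the subtrees rooted at depth $k$:

$$
u^\lambda(v)=\sum_{|w|=k}\lambda_wu(wv),\qquad 0\le|v|\le k+1 .
$$

By (11), $A$ has the same principal submatrix $\widetilde A$ on each of these subtrees. A subtree is coupled to the remaining vertices only through the edge above its root. Therefore

$$
(Au)^\lambda=\widetilde Au^\lambda+b_{A,u}(\lambda)\,e_\emptyset \tag{12}
$$

for a linear functional $b_{A,u}$.

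Let $\mathcal N$ be the space of all $\lambda$ such that $u^\lambda=0$ for every listed vector $u$. Initially $\mathcal N=\mathbb R^{2^k}$, since the left factor of $G$ is supported at the root and $k\ge1$. Linear combinations leave $\mathcal N$ unchanged. By (12), a matrix-vector product lowers its dimension by at most one.

Now consider a solve (3) with $R$ columns, and let $\lambda$ belong to the current space $\mathcal N$. Then $K_0^\lambda=0$. Applying (12) to each column gives

$$
K^\lambda M_0+\sum_j\widetilde A_jK^\lambda M_j+e_\emptyset\,b(\lambda)^\top=0
$$

for a linear map $b$ with values in $\mathbb R^R$. Impose the $2R$ linear conditions that $b(\lambda)=0$ and that the root row of $K^\lambda$ vanishes.

Place a copy of $K^\lambda$ on one of the subtrees and extend it by zero. The resulting matrix solves (3) with zero right-hand side. On that subtree, this follows from the last display and $b(\lambda)=0$. At the parent of the subtree, it holds because the root row of $K^\lambda$ is zero. At all other vertices it is trivial. Since (3) is uniquely solvable, $K^\lambda=0$. The solve therefore lowers $\dim\mathcal N$ by at most $2R$.

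At the end, $\dim\mathcal N\ge2^k-2J$, and $\lambda^\top\widehat u=0$ for all $\lambda\in\mathcal N$ and all $u$ in the span. ∎

**Theorem 4.3.** *Consider the reshaping problem with $D=2k+1$, $0<\delta\le1$ and either operator in (8).*

*(a) Let $z(ww0)=2^{-k/2}$ for $|w|=k$, and let all other entries of $z$ vanish. Every output $Y$ of cost $J$ in the column model satisfies*

$$
\|Y-X(1)\|^2\ge1-2J/2^k .
$$

*In particular, accuracy $1/4$ requires $J\ge2^k/3$.*

*(b) In the exchange model, a method with accuracy $1/4$ for all $z\in\{\pm2^{-D/2}\}^{2^D}$ has cost $J\ge2^D/6-2$.*

*Proof.* Write $x=x_D(1)$. By Lemma 4.1, $x\ge1$ and $x$ is independent of $z$.

(a) Let $u$ be the column of $Y$ indexed by the empty word. The corresponding column of $X(1)$ equals $xz$ on the words of length $D$. As a $2^k\times2^{k+1}$ matrix, $xz$ has $2^k$ singular values equal to $x2^{-k/2}$. Since $\operatorname{rank}\widehat u\le2J$ by Lemma 4.2, the Eckart–Young theorem gives the claim.

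(b) By averaging, we can fix the random choices so that the method succeeds for at least two thirds of the vectors $z$. The data of the left processor do not depend on $z$. Hence block row $D$ of $US$, which we call $K$, is determined by the exchanged bits and takes at most $2^J$ values.

Block row $D$ of $X(1)$ is $xze_\emptyset^\top$. If the method succeeds for $z$, then $\|KV^\top-xze_\emptyset^\top\|\le1/4$. Since $V$ has orthonormal columns,

$$
\big|\,\|K^\top\zeta\|-x|z^\top\zeta|\,\big|\le1/4\qquad\text{for all unit vectors }\zeta .
$$

Suppose that the method succeeds for $z$ and $z'$ with the same $K$. Taking $\zeta=z$ in both inequalities gives $x-\frac14\le x|z^\top z'|+\frac14$, so $|z^\top z'|\ge1/2$.

For fixed $z$, Hoeffding's inequality shows that at most a fraction $2\exp(-2^D/8)$ of the vectors $z'$ have this property. Therefore $2/3\le2^{J+1}\exp(-2^D/8)$, which implies the claim. ∎

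We can now combine the two bounds.

**Theorem 4.4 (Worst-case cost).** *Let $L\ge2$, $r\ge2$, $0<\varepsilon\le1/4$ and $0<\delta\le\varepsilon^{3/2}/(50\sqrt\mu)$, and put $\kappa=\delta\sqrt L/\varepsilon$. In both the column model and the exchange model, the worst-case cost $J$ of accuracy $\varepsilon$ satisfies*

$$
\begin{aligned}
e^{c\kappa}-C&\le J\le(rL/\varepsilon)^Ce^{C\kappa}&&\text{on }\mathcal P_{\rm sym}(L,r,\delta),\\
e^{c\kappa^2}-C&\le J\le(rL/\varepsilon)^Ce^{C\kappa^2}&&\text{on }\mathcal P(L,r,\delta).
\end{aligned}
$$

*The constants depend only on $s$ and $\mu$. The second lower bound holds already for skew-adjoint operators.*

*Proof.* The upper bounds are Theorem 3.3.

For the lower bounds, take the reshaping problem with $\delta'=\delta/(4\varepsilon)\le1$ in place of $\delta$, and multiply its source by $4\varepsilon\le1$. The scaled solution satisfies (H2) and stays within $\delta$ of rank two. Accuracy $\varepsilon$ for the scaled problem is equivalent to accuracy $1/4$ for the original one.

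Condition (9) becomes $D\le\kappa/(4\sqrt{C_0})$ for $\mathcal A_{\rm sym}$, and $D\le\kappa^2/(16C_0)$ for $\mathcal A_{\rm skew}$. Choose the largest admissible odd $D\ge3$ and apply Theorem 4.3. If there is no such $D$, then $\kappa$ is bounded by an absolute constant, and the lower bound is trivial for large $C$. ∎

## 5 Examples

**Example 1 (SDC-mBUG).** Apply SDC-mBUG of any fixed order to the self-adjoint reshaping problem of size $m$. Here $\|\mathcal A\|\le C_0\delta^{-2}(\log_2m)^2$. The solution stays within $\delta$ of rank two, and each of its time derivatives is bounded independently of $m$ and $\delta$.

Suppose that the method takes $N$ steps and that all intermediate factors have at most $R$ columns. By Section 2.2, its column cost is $O(NR)$. If it is implemented with $b$-bit numbers, its exchange cost is $O(NR^2b)$. By Theorem 4.3, accuracy $1/4$ for all unit vectors $z$ requires, for large $m$,

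$$
NR\ge c\sqrt m\quad\text{in exact arithmetic},\qquad NR^2b\ge c\,m\quad\text{with $b$-bit numbers}.
$$

The constant $c$ now depends on the order. These bounds hold for all step sizes and tolerances, and for both hard and soft truncation. In particular, the customary operation count $NmR^2$ is at least $cm^2/b$. This is consistent with the local error theorem of [15], which places no bound on $R$.

**Example 2 (Algebraic decay).** Fix $\beta>0$ and $\varepsilon=1/4$. Consider the problems that satisfy (H1), satisfy (H2) with $r=2$, and whose solutions stay within $r^{-\beta}$ of rank $r$ for every $r\ge2$. For large $L$, the worst-case column cost obeys

$$
c_\beta\,\frac{L^{1/(2\beta)}}{(\log L)^{1/\beta}}\le J\le L^{1/(2\beta)+C},
$$

where $C$ is independent of $\beta$. The same bounds hold for the self-adjoint subclass.

For the upper bound, apply Theorem 3.3 with $\delta=L^{-1/2}$ and $r=\lceil L^{1/(2\beta)}\rceil$, so that $\kappa=4$.

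For the lower bound, take the self-adjoint reshaping problem with $\delta=2^{-(k+2)\beta}$. The exact rank of its solution is at most $\sum_\ell2^{\min(\ell,D-\ell)}<2^{k+2}$, so the decay condition holds for every $r\ge2$. Choose the largest $k$ with $C_0(2k+1)^24^{(k+2)\beta}\le L$. Then $2^k\ge c_\beta(\sqrt L/\log L)^{1/\beta}$, and Theorem 4.3(a) applies.

**Example 3 (Known singular vectors).** In the reshaping problem, the difficulty lies in finding the dominant column space. We now show that the exchange cost remains exponential when the dominant singular vectors are known and only one entry of $X(1)$ is requested.

We use the following theorem of Klartag and Regev [12, Theorem 4.2]. Suppose that one party holds a unit vector $u\in\mathbb R^n$, that the other holds a subspace $H$ of dimension $n/2$, and that either $u\in H$ or $u\in H^\perp$. Then every measurable randomized protocol that decides between these cases with error probability at most $1/3$ exchanges $\Omega(n^{1/3})$ bits.

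Let $n=2^k$ and $D=2k+1$. Give $H$ to the left processor and $u$ to the right processor. Let block $(0,0)$ have size $1\times1$, with entry $1$ in $\Psi_0$, and build a chain as follows.

1. The first link has $P_{1,0}=1$, $Q_{1,0}=u$ and $P_{1,1}=0$, $Q_{1,1}=0$. It produces the row $u^\top$.
2. The next $k$ links are the reshapings of Section 4.1, which turn this row into a column. In the last of them, both matrices $P_{\ell,a}$ are multiplied on the left by the orthogonal reflection that equals $I$ on $H$ and $-I$ on $H^\perp$. The result is $\pm u$.
3. The remaining $k$ links are the inverse reshapings. In the last of them, both matrices $Q_{\ell,a}$ are multiplied on the left by the Householder reflection taking $u$ to $e_1$ (the identity if $u=e_1$). The result is $\pm e_1^\top$.

The left coefficients depend only on $H$, and the right coefficients only on $u$. By Lemma 4.1,

$$
\big\|X(t)-\big(x_0(t)\Psi_0\pm x_D(t)E\big)\big\|\le\delta\qquad(0\le t\le1),
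$$

where $\Psi_0$ and $E$ are fixed matrices with a single entry equal to one. Both processors know these matrices and the functions $x_0,x_D$. Only the sign is unknown, and it is positive exactly when $u\in H$.

Since $\langle X(1),E\rangle=\pm x_D(1)$ and $x_D(1)\ge1$, computing this one entry with error less than $1$ requires $\Omega(2^{k/3})$ bits. By (9), this is exponential in $\delta\sqrt L$ for $\mathcal A_{\rm sym}$ and in $\delta^2L$ for $\mathcal A_{\rm skew}$. This example uses up to nine terms and some dense blocks.

## 6 Conclusions and future work

For the problem classes and cost models studied here, and for $\delta\lesssim\varepsilon^{3/2}$, the worst-case cost of low-rank integration is governed by $\kappa=\delta\sqrt L/\varepsilon$. Up to polynomial factors, it is exponential in $\kappa$ for self-adjoint equations and in $\kappa^2$ for general dissipative equations. An explicit method with soft truncation attains both rates. Smoothness in time and low rank at the target accuracy therefore cannot support a stiffness-independent bound on both error and cost, for SDC-mBUG or for any other method in these models.

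We have not determined the constants in the exponents or the best polynomial factor, and the range $\varepsilon^{3/2}\lesssim\delta\le\varepsilon$ is not covered by the upper bound. It also remains to characterize the structural conditions on $\mathcal A$ under which K- and L-steps do remove the dependence on stiffness.
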